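# A Scale-search Algorithm for Stochastic Linear Quadratic Control with Nonsingular Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much computation suffices to solve a class of infinite-horizon stochastic linear quadratic (SLQ) problems when no stabilizing control is known. The data are integers and the weights are positive semidefinite. State- and control-dependent noise enters through scalar channels whose Brownian motions have a nonsingular covariance matrix. We give an algorithm that decides mean-square stabilizability exactly and, when possible, returns a stabilizing gain whose cost matrix is within $2^{-2^k}$ of the optimum. Its number of exact arithmetic operations is polynomial in the input length, in $k$, and in the running time of a black-box fixed-point solver for maximum-norm contractions. No stability margin enters the bound. With the polynomial solver announced in 2026, the count is polynomial, and stabilizability in this class is polynomial-time Turing equivalent to the arithmetic sign problem PosSLP. On the same class, value iteration with bounded step sizes can need doubly exponentially many iterations. Singular covariance matrices are not covered.

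## 1 INTRODUCTION

In the linear quadratic problem of Kalman [1], stabilizability can be checked by linear algebra. In the SLQ problem of Wonham [2], the noise multiplies the state and the control, and one has to solve a stochastic algebraic Riccati equation (SARE). Ait Rami and Zhou [3] expressed both stabilizability and the SARE through semidefinite programs. The SARE can also be solved by Newton's method from a stabilizing gain (Damm [4]), or through a sequence of deterministic Riccati equations (Huang et al. [5]).

Stabilizing gains are hard to find, so adaptive dynamic programming has sought methods that start without one. Bian and Jiang [6] introduced a value iteration (VI) for deterministic systems, and Wang and Zhang [7] extended it to the SLQ problem. Cao, Wang and Cao [8] construct a stabilizer by a homotopy, with an iteration bound proportional to the size of the value matrices.

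These results leave open how much work the problem really requires. The solution of the SARE can be doubly exponential in the dimension (Section 6). The usual bounds for ellipsoid and interior point methods, which are polynomial in the logarithm of the size of the solution, then become exponential. Exact semidefinite feasibility is polynomial in fixed dimension (Porkolab and Khachiyan [9]). In general it is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. Tarasov and Vyalyi [10] proved this and asked whether it lies in $\mathrm{NP}^{\mathrm{PosSLP}}$.

This work treats integer data, positive semidefinite weights, and scalar noise channels with nonsingular covariance. The class includes every system in which a chosen set of entries of $[A\ B]$ is perturbed by white noises with nonsingular joint covariance. We obtain three results for it.

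1. Deciding stabilizability, and solving the SLQ problem to accuracy $2^{-2^k}$, reduce to fixed points of maximum-norm contractions with polynomially many exact arithmetic operations (Theorem 2). No initial stabilizer is needed.
2. Stabilizability lies in $\mathrm{NP}^{\mathrm{PosSLP}}$. Nearly optimal stabilizing gains have arithmetic circuits of polynomial size, although they can need exponentially many binary digits.
3. With a polynomial contraction solver, stabilizability is polynomial-time Turing equivalent to PosSLP (Corollary 1).

For maximum-norm contractions, Chen, Li and Yannakakis [11] gave a polynomial query bound, and Soleymani and Farina [12] a quasipolynomial algorithm. A recent preprint of OpenAI [13, Theorem 8] gives a polynomial algorithm; we quote that result from [14]. Only the polynomial operation count and the third item depend on it.

The method separates the order of magnitude of the solution from its digits. A Newton iteration confined to a box of bounded ratio supplies the digits. The position of its output is a nonexpansive function of the logarithmic position of the box, so a contraction solver can locate the right box.

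The splitting into a deterministic Riccati equation and a noise term appears in [5]. Logarithmic coordinates are used by Bodirsky, Loho and Skomra [15] in the opposite direction, to reduce games to semidefinite programs. The closest classification known to us is that of Etessami, Stewart and Yannakakis [16], who used Newton's method to place decision problems for branching Markov decision processes at the level of PosSLP. Their solutions lie in the unit cube, and they need no search over scales.

Section 2 states the problem and the tools. Section 3 gives the local algorithm and Section 4 the search. Section 5 proves the converse, Section 6 gives an example, and Section 7 concludes.

**Notations.** We use $\preceq$ for symmetric matrices and $\le$ for vectors. Products, quotients, powers and logarithms of vectors are componentwise, and $\log$ has base 2. The symbol $\circ$ is the entrywise product, $[p]$ is the diagonal matrix with diagonal $p$, and $\operatorname{diag}G$ is the diagonal of $G$ as a vector. A matrix $S$ has *relative error* $\varepsilon$ from $\bar S$ if $(1-\varepsilon)\bar S\preceq S\preceq(1+\varepsilon)\bar S$. Finally,
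$$d(v,v')=\max\{0,\max_j(v_j-v_j')\},$$
so that $|v-v'|_\infty=\max\{d(v,v'),d(v',v)\}$.

## 2 PROBLEM FORMULATION AND SOME PRELIMINARIES

Consider the system
$$dx=(Ax+Bu)\,dt+\sum_{j=1}^N f_jy_j\,dw_j,\qquad y=Cx+Du, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $F=[f_1,\dots,f_N]$ and $d\langle w_i,w_j\rangle=\Xi_{ij}\,dt$. The cost is $\mathbb E\int_0^\infty(x^TQx+u^TRu)\,dt$.

**Assumption 1** The matrices $A,B,C,D,F,\Xi,Q,R$ have integer entries of at most $L$ bits. Moreover, $f_j\ne0$ for all $j$, $Q\succeq0$, $R\succeq0$ and $\Xi\succ0$.

The model of [7] has $F=I$ and all entries of $\Xi$ equal to one. It is covered only when it can be rewritten with nonsingular $\Xi$, for instance when $[C\ D]$ has rank one.

For a gain $K$, put $A_K=A+BK$, $C_K=C+DK$ and
$$\mathcal L_KP=A_K^TP+PA_K+C_K^T(\Xi\circ F^TPF)C_K .$$

**Definition 1** A gain $K$ is stabilizing if $\mathbb E|x(t)|^2\to0$ under $u=Kx$ for every initial state.

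This holds exactly when $\mathcal L_KY\prec0$ for some $Y\succeq0$. In that case $A_K$ is Hurwitz, $-\mathcal L_K^{-1}$ preserves order, and the cost matrix is $P_K=-\mathcal L_K^{-1}(Q+K^TRK)$.

Suppose $Q,R\succ0$ and the system is stabilizable. Then one gain is optimal among all square-integrable state–control pairs. Its cost matrix $P^*$ is the only solution of the SARE
$$\mathcal R(P):=\min_K\{\mathcal L_KP+Q+K^TRK\}=0$$
whose minimizing gain is stabilizing [3, 4]. These facts also hold for singular covariance and with an extra running cost $y^TS_0y$, $S_0\succeq0$. For semidefinite weights, $P^*$ is the limit obtained from $Q+\varepsilon I$ and $R+\varepsilon I$. Thus $x^TP^*x=\inf_Kx^TP_Kx$ over stabilizing gains.

**Problem (SLQ)** Given $k$, decide whether (1) is stabilizable. If it is, find a stabilizing $K$ with $P_K\preceq P^*+\delta I$, where $\delta=2^{-2^k}$.

A *step* is a bit operation, an exact rational arithmetic operation, or a comparison. Decision problems solvable in polynomially many steps are exactly those in $\mathrm P^{\mathrm{PosSLP}}$ [17]. Put $\nu=n+m+N+k+\lceil\log L\rceil$.

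**Definition 2** A *contraction solver* is a deterministic algorithm with query access to a map $\Phi:[0,1]^N\to[0,1]^N$ of Lipschitz constant at most $1-2^{-b}$ in $|\cdot|_\infty$. It returns a rational $v$ with $|\Phi(v)-v|_\infty\le2^{-b}$. We write $\tau(N,b)$ for an efficiently computable, nondecreasing bound on its number of bit operations.

Our maps take exact rational values. Their denominators exceed the common denominator of the query by only $O(b)$ bits.

We use three known tools.

**(T1)** Suppose $s$ equations of degree at most four in $r$ unknowns, with integer coefficients of $t$ bits, have a real solution. Then they have one of norm at most $2^{(t+\log s)2^{O(r)}}$ [18].

**(T2)** Suppose all zeros of a polynomial of degree $r$ have modulus at most $M$. Then they can all be approximated within $\varepsilon$, with multiplicities, in $\mathrm{poly}(r,\log\log(M/\varepsilon))$ steps [19].

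**(T3)** Suppose a convex body is given by a weak membership oracle, an inscribed ball and a circumscribed ball. Then a linear function can be maximized over it within $\varepsilon$ in time polynomial in the dimension, $\log(1/\varepsilon)$ and the bit length of these data [20, Section 4.3].

Next let $Q,R\succ0$ and $S\succeq0$. Consider the deterministic system $\dot x=Ax+Bu$. For $z=(x,u)$ put
$$\|z\|_S^2=\int_0^\infty(x^TQx+u^TRu+y^TSy)\,dt .$$
Let $X_K(S)$ be the cost matrix of a gain with $A_K$ Hurwitz, and let $X(S)$ be the optimal one. Write $G_K=F^TX_KF$ and $G=F^TXF$. The map $X_K$ is affine and monotone. Hence $X$ is monotone and concave, and $X(tS)\preceq tX(S)$ for $t\ge1$.

For any covariance $\Xi\succeq0$ and extra weight $S_0$, the SARE is a deterministic Riccati equation with the noise term frozen. Its solution therefore satisfies
$$P=X(S),\qquad S=S_0+\Xi\circ F^TPF. \tag{2}$$
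Taking $X_K(S)$ as a Lyapunov matrix also gives
$$S\succeq S_0+\Xi\circ G_K(S)\ \Longrightarrow\ K\text{ is stabilizing, with cost matrix}\preceq X_K(S). \tag{3}$$

**Lemma 1** There is a fixed polynomial $\beta=\beta(\nu)\ge7$ with the following property, where $H=2^\beta$. A stabilizable instance can be modified in $\mathrm{poly}(\nu)$ steps so that:

(i) $\Xi=I+\Xi_0$ and $0\preceq\Xi_0\preceq\kappa I$, for a known $\kappa$ with $1\le\kappa\le8\operatorname{cond}(\Xi)$;

(ii) $Q,R\succeq2^{-H}I$, and all coefficient matrices and $P^*$ have norm at most $2^H$;

(iii) $2^{-H}\le f_i^TX(0)f_i\le f_i^TP^*f_i\le2^H$ for all $i$.

The modification keeps the stabilizing gains, does not decrease any $P_K$, and increases $P^*$ by at most $(\delta/2)I$.

**Proof** Apply (T1) to $\mathcal L_K(Z^TZ)=-I$ in the unknowns $K,Z$. This bounds $P^*$ by $2^{2^{\mathrm{poly}(\nu)}}$.

Choose a multiple $c$ of $\delta/4$ with $\operatorname{tr}P^*<c\le\operatorname{tr}P^*+\delta/4$. Apply (T1) again, with the additional equations $\mathcal L_KP+Q+K^TRK=0$ and $\operatorname{tr}P+t^2=c$. We obtain a stabilizing $K$ with $\operatorname{tr}P_K\le c$, for which $K$ and $\mathcal L_K^{-1}I$ have norm at most $2^{2^{\mathrm{poly}(\nu)}}$. Adding $\varepsilon I$ to both weights, with $\varepsilon=2^{-2^{\mathrm{poly}(\nu)}}$, thus raises $\operatorname{tr}P^*$ by at most $\delta/2$. This $\varepsilon$ is produced by repeated squaring.

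Replacing $(\Xi,C,D)$ by $(4^s\Xi,2^{-s}C,2^{-s}D)$ leaves $\mathcal L_K$ unchanged. Binary search on the exponents, with definiteness tests, finds $s$ with $1\le\lambda_{\min}(4^s\Xi)<4$ and then finds $\kappa$.

Finally, square-integrable deterministic trajectories satisfy $|x(0)|^2\le2\|[A\ B]\|\int|z|^2dt$, and (2) gives $X(0)\preceq P^*$. So (ii) and (iii) hold once $\beta$ is large enough. ∎

Until the proof of Theorem 2, we assume that the system is stabilizable and satisfies (i)–(iii). Put $\Gamma=2^{6H}$.

**Lemma 2** Let $S\succeq0$ be rational, with norm $2^{O(H)}$. A gain with $A_K$ Hurwitz and $X_K(S)\preceq(1+\eta)X(S)$ can be computed in $\mathrm{poly}(\nu,\log\log(1/\eta))$ steps.

**Proof** Let $W$ be the weight matrix of $z$ in $\|z\|_S^2$. Let $X=X(S)$, and let $\bar K$ be the optimal gain. By (ii), some known $M=2^{O(H)}$, $M\ge n$, bounds the norms of $A,B,W,W^{-1}$ and $X$. The closed-loop Lyapunov equation shows that the eigenvalues of $A_{\bar K}$ have real parts at most $-1/(2M^2)$.

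The Hamiltonian matrix $\mathcal H$ of the problem has norm $M^{O(1)}$ and satisfies
$$\mathcal H\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}A_{\bar K},\qquad[-X\ \ I]\,\mathcal H=-A_{\bar K}^T[-X\ \ I].$$
Let $g$ be the characteristic polynomial of $A_{\bar K}$, and split $g(\mathcal H)=[Z_1\ Z_2]$ into two blocks of $n$ columns. Then
$$Z_1+Z_2X=0,\qquad[-X\ \ I]Z_2=g(-A_{\bar K}^T).$$
The determinant of the last matrix has modulus at least $M^{-2n^2}$. So the least singular value of $Z_2$ is at least $M^{-O(n^2)}$.

Approximate the eigenvalues of $\mathcal H$ by (T2). Form $g$ from those with negative real part, discarding the imaginary parts of its coefficients, and solve $Z_1+Z_2X=0$ by least squares. A small error $\varepsilon$ in the eigenvalues gives a gain $K$ with $\zeta:=\|K-\bar K\|\le\varepsilon M^{O(n^2)}$.

Put $W_K=[I\ K^T]W[I\ K^T]^T\succeq M^{-1}I$. Completion of squares gives
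$$A_K^TX+XA_K+W_K\preceq M^2\zeta^2W_K .$$
Hence $A_K$ is Hurwitz and $X_K(S)\preceq X/(1-M^2\zeta^2)$. It suffices to take $\varepsilon=\eta M^{-O(n^2)}$. ∎

## 3 A LOCAL ALGORITHM FOR THE SLQ PROBLEM

Call system (1) with covariance $\Xi_0$ the *base system*. Every stabilizing gain of (1) also stabilizes it. For $p\in\mathbb R_+^N$, give the base system the extra running cost $\sum_jp_jy_j^2$. Let $\Pi_K(p)$ be the cost matrix of a gain that stabilizes it, and let $\Pi(p)$ be the optimal one. Define
$$T^K(p)=\operatorname{diag}(F^T\Pi_K(p)F),\qquad T(p)=\operatorname{diag}(F^T\Pi(p)F).$$

Each $T^K$ is affine with nonnegative coefficients, which Lyapunov equations determine exactly. So $T$ is monotone and concave. By (2) and (iii), $T(0)\ge2^{-H}$.

At $p^*=\operatorname{diag}(F^TP^*F)$, the base SARE is solved by $P^*$ with a stabilizing gain. Therefore
$$\Pi(p^*)=P^*,\qquad T(p^*)=p^*,\qquad v^*:=\log p^*\in[-H,H]^N.$$

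Call a positive vector $p$ *tame* if $T(p)\le2^{100}p$. We first show that the base problem can be solved at tame points.

Let $Y:Z=Y-Y(Y+Z)^{-1}Y$ be the parallel sum. It is jointly monotone, concave and homogeneous, and it is bounded by both arguments [21]. For $1\le\Lambda\le\infty$ put
$$U(S)=[p]+\Xi_0\circ\big(G(S):\Lambda[p]\big), \tag{4}$$
where the parallel sum is omitted if $\Lambda=\infty$. Below we often use the following consequence of Schur's product theorem:
$$\Xi_0\circ Y\preceq\kappa[\operatorname{diag}Y]\qquad(Y\succeq0).$$

**Lemma 3** For $p>0$, the map $U$ has a unique positive semidefinite fixed point $\bar S$. For $S\succeq0$, the inequality $S\preceq U(S)$ implies $S\preceq\bar S$, and $S\succeq U(S)$ implies $S\succeq\bar S$.

Suppose also that $p$ is rational, $|\log p|_\infty\le5H$, and $\bar S\preceq\sigma[p]$ for a known $\sigma=2^{O(H)}$. Then $\bar S$ can be computed with relative error $\varepsilon$ in $\mathrm{poly}(\nu,\log\sigma,\log(1/\varepsilon))$ steps.

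**Proof** The map $U$ is monotone and concave, and $U(0)\succeq[p]$. For finite $\Lambda$, its iterates from zero increase to a fixed point. For $\Lambda=\infty$, (2) supplies one.

Suppose $S\preceq U(S)$ and $S'\succeq U(S')$. Let $t$ be least with $S\preceq tS'$. If $t>1$, then
$$S\preceq U(tS')\preceq tS'-(t-1)[p],$$
which contradicts minimality. This proves the comparisons and uniqueness.

A diagonal congruence by powers of two lets us assume $I\preceq[p]\preceq4I$. The convex set $\mathcal S=\{S:0\preceq S\preceq U(S)\}$ contains $\{0\preceq S\preceq I\}$, and its greatest element is $\bar S$.

To test a matrix $S$, first check $0\preceq S\preceq\sigma[p]$. Use Lemma 2 to compute $\tilde U$ with $U(S)\preceq\tilde U\preceq(1+\eta)U(S)$, and accept if $S\preceq\tilde U$. Rejected matrices lie outside $\mathcal S$. If $S$ is accepted and $t=1/(1+\eta\sigma)$, then
$$U(tS)\succeq tU(S)+(1-t)[p]\succeq\big(t(1-\eta)+(1-t)/\sigma\big)S=tS .$$
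So $tS\in\mathcal S$, and the test is a weak membership oracle. Maximize the trace by (T3). Since $\bar S$ is the greatest element, a nearly maximal trace implies closeness to $\bar S$ in norm. ∎

**Lemma 4** Let $p$ be rational and tame, with $|\log p|_\infty\le5H$. A gain that stabilizes the base system and satisfies $\Pi_K(p)\preceq(1+\eta)\Pi(p)$ can be computed in $\mathrm{poly}(\nu,\log\kappa,\log\log(1/\eta))$ steps.

**Proof** Take $\Lambda=\infty$. Then $\Pi(p)=X(\bar S)$, and $\bar S\preceq\sigma[p]$ with $\sigma=1+2^{100}\kappa$. Suppose $S$ has relative error $\varepsilon\le1/(128\sigma)$ from $\bar S$. Lemma 3 provides such an $S$ to start with. By Lemma 2, find $K$ with $X_K(S)\preceq(1+\varepsilon^2)X(S)$.

Fix an initial state. Let $z$ and $\bar z$ be the optimal deterministic trajectories for $S$ and $\bar S$, and let $z_K$ be the trajectory of $K$. Write $\|\cdot\|$ for $\|\cdot\|_{\bar S}$. Optimality gives $\langle z,z-\bar z\rangle_S=\langle\bar z,z-\bar z\rangle_{\bar S}=0$. Hence
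$$\|z-\bar z\|_S^2=\langle\bar z,z-\bar z\rangle_{\bar S}-\langle\bar z,z-\bar z\rangle_S\le\varepsilon\|\bar z\|\,\|z-\bar z\|.$$
Also $\|z_K-z\|_S\le\varepsilon\|z\|_S\le\varepsilon\|\bar z\|_S$. Both $\|z-\bar z\|$ and $\|z_K-z\|$ are therefore at most $2\varepsilon\|\bar z\|$. By orthogonality,
$$X_K(\bar S)\preceq(1+16\varepsilon^2)X(\bar S).$$

The affine map $U_K=[p]+\Xi_0\circ G_K$ satisfies $U_K(0)\succeq\bar S/\sigma$. For $t=1+32\sigma\varepsilon^2\le2$ we get
$$U_K(t\bar S)\preceq\big(t(1+16\varepsilon^2)-(t-1)/\sigma\big)\bar S\preceq t\bar S .$$
By (3), $K$ stabilizes the base system and $\Pi_K(p)\preceq(1+64\sigma\varepsilon^2)\Pi(p)$.

The matrix $[p]+\Xi_0\circ F^T\Pi_K(p)F$ now has relative error $64\sigma\varepsilon^2$ from $\bar S$. Repeat with this matrix in place of $S$. The quantity $64\sigma\varepsilon\le1/2$ is squared in each round. ∎

For $v\in\mathbb R^N$, let $\mathcal B(v)$ be the box with corners $l=2^{v-25}$ and $h=2^{v+25}$. Let $J(v)$ be a solution of
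$$p=\max\{l,\min\{h,T(p)\}\}. \tag{5}$$
One exists by Tarski's fixed point theorem, and Lemma 5 below shows that it is unique.

In Algorithm 1, $M$ is an affine map with $M_i=T_i^{K_i}$, where the gain $K_i$ may depend on $i$.

> **Algorithm 1** (input $v\in\mathbb Z^N$ and $\varepsilon$)
>
> 1. Set $p\leftarrow h$ and $\eta\leftarrow\varepsilon^2/(6\Gamma)$.
> 2. By Lemma 4, find $K$ with $T^K(p)\le(1+\eta^2)T(p)$. In the first iteration set $M\leftarrow T^K$. Later, replace $M_i$ by $T_i^K$ whenever $T_i^K(p)<M_i(p)$.
> 3. Set $\mathcal I\leftarrow\{i:p_i>l_i,\ M_i(p)\le p_i\}$.
> 4. Solve $p_i^+=M_i(p^+)$ for $i\in\mathcal I$, with $p_i^+=p_i$ for $i\notin\mathcal I$. Set $\theta\leftarrow\max_i(1-p_i^+/p_i)$.
> 5. If $\theta\le\varepsilon$, return $p$. Otherwise set $p\leftarrow p+\alpha(p^+-p)$, with the largest $\alpha\le1$ that keeps $p\ge l$, and go to line 2.

Since $M(0)>0$, the linear part of $M$ restricted to $\mathcal I$ has spectral radius less than one. Line 4 therefore has a unique solution, and $0<p^+\le p$.

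**Theorem 1** Suppose $|v|_\infty\le4H$, every point of $\mathcal B(v)$ is tame, and $\varepsilon\le1/(4\Gamma)$. Algorithm 1 stops after $O(N\log\log(1/\varepsilon))$ iterations, and its output satisfies
$$(1-2\varepsilon\Gamma)p\le J(v)\le p.$$

The proof rests on a comparison principle and on a lower bound for the Newton step.

**Lemma 5** (a) Let $a,b>0$, and suppose $t=\max_ja_j/b_j>1$ is attained at $i$. If $T_i(a)\ge(1-\varepsilon)a_i$ and $T_i(b)\le b_i$, then $1-1/t\le\varepsilon b_i/T_i(0)$. In particular, $\varepsilon=0$ is impossible.

(b) The solution of (5) is unique, and
$$d(\log J(v),\log J(v'))\le d(v,v'),\qquad|\log J(v)-v^*|_\infty\le\max\{0,|v-v^*|_\infty-25\}. \tag{6}$$

**Proof** Part (a) follows from
$$(1-\varepsilon)tb_i\le T_i(tb)\le tb_i-(t-1)T_i(0).$$

For (b), put $a=J(v)$ and $b=2^{d(v,v')}J(v')$. Suppose the largest ratio $a_i/b_i$ exceeds one. Then $a_i$ is above the lower face of $\mathcal B(v)$, and $J_i(v')$ is below the upper face of $\mathcal B(v')$. Hence $T_i(a)\ge a_i$ and $T_i(b)\le b_i$, contrary to (a). This gives the first inequality, and $v=v'$ gives uniqueness.

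If $|v'-v^*|_\infty\le25$, then $p^*$ solves (5) for $v'$. Comparing $v$ with the nearest such $v'$ gives the second inequality. ∎

**Lemma 6** Suppose $\theta\le1/8$ in line 4. There is a positive vector $a$, equal to $p$ outside $\mathcal I$, such that
$$a\ge(1-3\theta^2)p^+,\qquad T_i(a)\ge(1-6\eta)a_i\quad(i\in\mathcal I).$$

**Proof** Put $\Delta=p-p^+$, $c=1/(1-2\theta)$, $q=p+c\Delta$ and $a=p^2/q$. Then $p\le q\le2p$. With $s=\Delta_i/p_i\le\theta$,
$$\frac{a_i}{p_i^+}=\frac1{(1+cs)(1-s)}\ge1-(c-1)\theta\ge1-3\theta^2 .$$

Fix $i\in\mathcal I$. Consider the square-integrable state–control pairs of the base system that start at $f_i$. They form an affine space. Write $\|\cdot\|_p^2$ for the expected cost with weights $p$. Let $\bar z$ and $z'$ be optimal for $p$ and $a$, and let $z$ be generated by $K_i$. Orthogonality and the Cauchy–Schwarz inequality give
$$T_i(p)=\langle\bar z,z'\rangle_p\le\|\bar z\|_q\|z'\|_a .$$
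Moreover, $\|z-\bar z\|_p^2=M_i(p)-T_i(p)\le\eta^2T_i(p)$, so $\|\bar z\|_q\le(1+2\eta)\|z\|_q$. Since $\|z\|_q^2=M_i(q)$ and $\|z'\|_a^2=T_i(a)$, it follows that
$$T_i(a)\ge(1-6\eta)\frac{M_i(p)^2}{M_i(q)}. \tag{7}$$

Let $\lambda=M_i(p)/p_i\le1$. Because $M_i$ is affine and $M_i(p^+)=p_i^+$, we have $M_i(q)/p_i=\lambda+c(s-1+\lambda)$. Thus
$$\frac{\lambda^2q_i-M_i(q)}{p_i}=(1-\lambda)\big(c-\lambda-cs(1+\lambda)\big)\ge(1-\lambda)\big(c(1-2\theta)-1\big)=0 .$$
Substituting $M_i(q)\le\lambda^2q_i$ into (7) completes the proof. ∎

**Proof of Theorem 1** Throughout the box, $p_i/T_i(0)\le\Gamma$. The vector $p$ never increases. Once $M_i(p)\le p_i$ holds, lines 2 and 5 preserve it. Before that time, $p_i=h_i$. Consequently, each index enters and leaves $\mathcal I$ at most once.

Call an iteration *exceptional* if $\theta>1/8$ or if $\mathcal I$ changes after it. There are at most $2N$ changes, and every shortened step causes one. A full step with $\theta>1/8$ multiplies $\prod_ip_i$ by at most $7/8$. This product varies by at most a factor $2^{50N}$. So there are $O(N)$ exceptional iterations.

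Consider a nonexceptional iteration that does not stop. Let $p^{++}$ and $\theta'$ be the values computed in the next line 4. Then $p^{++}=a$ outside $\mathcal I$, and $T_i(p^{++})\le p_i^{++}$ on $\mathcal I$. Lemmas 5(a) and 6 give $p^{++}\ge(1-6\eta\Gamma)a$. Hence
$$\theta'\le3\theta^2+\varepsilon^2\le4\theta^2 .$$
A run of nonexceptional iterations therefore has length $O(\log\log(1/\varepsilon))$.

At termination, $M_i(p)\ge(1-\varepsilon)p_i$ whenever $p_i>l_i$. For these indices $T_i(p)\ge(1-2\varepsilon)p_i$. Also $T_i(p)\le p_i$ whenever $p_i<h_i$. Applying Lemma 5(a) to the pairs $(p,J(v))$ and $(J(v),p)$ gives the two bounds. ∎

## 4 SCALE-SEARCH ALGORITHM FOR THE SLQ PROBLEM

By (6), it is enough to find a box near $v^*$. However, a search may visit boxes that are not tame, where Algorithm 1 is unavailable. We therefore construct a nonexpansive map that moves each query to a tame point and fixes $v^*$.

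Take $\Lambda=16N\kappa$ in (4), and denote the fixed point by $\hat S(p)$. Put
$$\hat G=G(\hat S(p)):\Lambda[p],\qquad\hat T(p)=\operatorname{diag}\hat G>0.$$
We always have $\hat S(p)\preceq(1+\kappa\Lambda)[p]$. So Lemmas 2 and 3 evaluate $\hat T(p)$ with relative error $\varepsilon$ in $\mathrm{poly}(\nu,\log\kappa,\log(1/\varepsilon))$ steps whenever $|\log p|_\infty\le5H$.

**Lemma 7** We have $\hat T\le T$ and
$$d(\log\hat T(p),\log\hat T(p'))\le d(\log p,\log p').$$
Moreover, $\hat T(p)\le2p$ implies $T(p)\le5p$.

**Proof** The fixed point for $\Lambda=\infty$ satisfies $S\succeq U(S)$ for finite $\Lambda$. If $p\le tp'$ with $t\ge1$, then $t\hat S(p')$ satisfies the same inequality for $p$. Lemma 3 gives the first two claims.

Suppose $\hat T(p)\le2p$. Then $\hat G\preceq2N[p]$. After congruence by $[p]^{-1/2}$, the parallel sum replaces each eigenvalue $g$ of $G(\hat S)$ by $g/(1+g/\Lambda)$. Therefore $G(\hat S)\preceq(1+1/(4\kappa))\hat G$. Using $\Xi_0\circ\hat G\preceq2\kappa[p]$, we obtain
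$$[p]+\Xi_0\circ G(2\hat S)\preceq2\hat S-[p]+\frac1{2\kappa}\,\Xi_0\circ\hat G\preceq2\hat S .$$
So the fixed point for $\Lambda=\infty$ is at most $2\hat S$. Hence $T(p)\le2\cdot\frac54\hat T(p)\le5p$. ∎

Put $\gamma=1/(8H)$. For $\xi\in[-H,H]^N$, let $r(\xi)$ be the fixed point of the contraction
$$\psi_\xi(v)=\max\{\xi,\ \gamma\xi+(1-\gamma)\log\hat T(2^v)\}.$$

**Lemma 8** We have $r(v^*)=v^*$, $d(r(\xi),r(\xi'))\le d(\xi,\xi')$ and $|r(\xi)|_\infty\le3H$. If $|v-r(\xi)|_\infty\le2$, every point of $\mathcal B(v)$ is tame.

**Proof** The first claim follows from $\hat T(p^*)\le p^*$. Put $s=d(\xi,\xi')$ and $s'=d(r(\xi),r(\xi'))$. Lemma 7 gives
$$s'\le\max\{s,\ \gamma s+(1-\gamma)s'\},$$
so $s'\le s$. Comparison with $v^*$ gives the bound $3H$.

The fixed point equation implies
$$\log\hat T(2^{r(\xi)})-r(\xi)\le\frac{\gamma}{1-\gamma}\,(r(\xi)-\xi)\le1 .$$
Thus $T(2^{r(\xi)})\le5\cdot2^{r(\xi)}$. Points of $\mathcal B(v)$ differ from $2^{r(\xi)}$ by factors of at most $2^{27}$, so they are tame. ∎

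Our evaluations are approximate, whereas the solver expects an exact contraction. The next lemma closes this gap using the extension formulas of McShane and Lovász.

**Lemma 9** Let $\Omega\ge\varepsilon$ be powers of two. Let $\varphi$ map $[-\Omega,\Omega]^N$ into itself, with $d(\varphi(v),\varphi(v'))\le d(v,v')$. Suppose $\varphi$ can be evaluated within $\varepsilon$ at the grid points $\varepsilon\mathbb Z^N$ of the cube.

Then one run of the solver, with $b=\log(2\Omega/\varepsilon)$, finds a grid point satisfying $|\varphi(v)-v|_\infty\le6\varepsilon$. Each query needs at most $N+1$ evaluations.

**Proof** Rescale so that $\varepsilon=1$. We build an integer table $g$. When an integer point $v$ is first needed, round its computed value to an integer point $a$ of the cube. Then $|a-\varphi(v)|_\infty\le2$. Let $g_i(v)$ be the point nearest to $a_i$ in
$$\Big[\max_{v'}\big(g_i(v')-d(v',v)\big),\ \min_{v'}\big(g_i(v')+d(v,v')\big)\Big],$$
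where $v'$ runs over the earlier points. For the first point, take $g(v)=a$.

By induction and the triangle inequality, this interval is nonempty. Its left end is at most $\min\{\Omega,\varphi_i(v)+2\}$, and its right end is at least $\max\{-\Omega,\varphi_i(v)-2\}$. So $g$ stays in the cube, stays within 2 of $\varphi$, and does not increase $d$.

At any time, the same rule can complete the table. The answers are therefore consistent with a single map. Extend this map to $\mathbb Z^N$ by projection onto the cube, and define
$$\bar g(v)=\int_0^1g(\lfloor v+t\mathbf1\rfloor)\,dt .$$
This integral involves at most $N+1$ table entries. If $s=d(v,v')$, then
$$\bar g(v)\le\int_s^{s+1}g(\lfloor v'+t\mathbf1\rfloor)\,dt\le\bar g(v')+s\mathbf1 .$$
Hence $\bar g$ is nonexpansive.

Apply the solver to $(1-1/\Omega)\bar g$, rescaled to the unit cube. It returns $v'$ with $|\bar g(v')-v'|_\infty\le2$. The point $v=\lfloor v'\rfloor$ satisfies $|g(v)-v|_\infty\le4$, and the claim follows. ∎

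Let $\varphi(\xi)$ be the projection of $\log J(r(\xi))$ onto $[-H,H]^N$. By (6) and Lemma 8, $\varphi$ does not increase $d$, and
$$|\varphi(\xi)-v^*|_\infty\le\max\{0,|\xi-v^*|_\infty-25\}. \tag{8}$$

> **Algorithm 2**
>
> 1. Modify the data as in Lemma 1.
> 2. Apply Lemma 9 to $\varphi$, with $\varepsilon=4$, and call the result $\hat v$. Evaluate $\varphi(\xi)$ as follows.
>    - (a) Apply Lemma 9 to the projection of $\psi_\xi$ onto $[-4H,4H]^N$, with $\varepsilon=\gamma/8$. Round the result to $v\in\mathbb Z^N$.
>    - (b) Run Algorithm 1 at $v$, with $\varepsilon=1/(4\Gamma)$. Return the projection of $\lfloor\log p\rfloor$ onto $[-H,H]^N$.
> 3. Run Algorithm 1 at $\hat v$, with $\varepsilon=\delta/\Gamma^3$, to obtain $p$.
> 4. Put $\eta=4\delta/\Gamma^2$. By Lemma 4, find $K$ with $\Pi_K(p)\preceq(1+\eta)\Pi(p)$.
> 5. If $\mathcal L_KY=-I$ has a unique solution and $Y\succeq0$, return $K$. Otherwise report "not stabilizable".
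>
> The same report is made if a subroutine fails or exceeds the step bound valid for stabilizable inputs.

**Theorem 2** Under Assumption 1, Algorithm 2 solves Problem (SLQ). Its number of steps is polynomial in
$$n,\quad m,\quad N,\quad k,\quad\log L,\quad\log\operatorname{cond}(\Xi),\quad\tau(N,2\beta+9).$$

**Proof** Suppose first that the system is stabilizable.

In line 2(a), the projected map has contraction factor $1-\gamma$ and fixed point $r(\xi)$. Its residual at the computed point is at most $6\gamma/8$. That point is therefore within 1 of $r(\xi)$, and $|v-r(\xi)|_\infty\le2$. By Lemma 8, Theorem 1 applies in line 2(b) and gives $J(v)\le p\le2J(v)$. Together with (6), this shows that $\varphi$ is evaluated within 4.

Lemma 9 now gives $|\varphi(\hat v)-\hat v|_\infty\le24$. By (8), this forces $|\hat v-v^*|_\infty\le25$. Hence $J(\hat v)=p^*$. Every point of $\mathcal B(\hat v)$ is within a factor $2^{50}$ of $p^*$, and is therefore tame.

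Lines 3 and 4 thus give $p^*\le p\le(1+\eta)p^*$ and
$$\Pi_K(p^*)\preceq(1+\eta)^2P^*\preceq(1+3\eta)P^* .$$
Put $t=1+6\eta\Gamma\le2$. Since $T^K$ is affine and $T^K(0)\ge p^*/\Gamma$,
$$T^K(tp^*)\le\big(t(1+3\eta)-(t-1)/\Gamma\big)p^*\le tp^* .$$
The matrix $Z=\Pi_K(tp^*)$ then satisfies
$$\mathcal L_KZ+Q+K^TRK=C_K^T\big[T^K(tp^*)-tp^*\big]C_K\preceq0 .$$
So $K$ stabilizes (1), and
$$P_K\preceq Z\preceq(1+12\eta\Gamma)P^*\preceq P^*+(\delta/2)I .$$
Lemma 1 accounts for the remaining $\delta/2$.

The searches are nested only twice, and both use $b\le2\beta+9$. All exponents have $\mathrm{poly}(\nu)$ bits. Powers of two are computed by repeated squaring, and integer parts of logarithms by binary search. Fractional parts are needed to only $O(\beta)$ bits. Lemmas 1–4 and Theorem 1 therefore give the step bound.

If the system is not stabilizable, no gain passes line 5. The algorithm reports this within the same bound. ∎

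**Remark 1** Integrality serves only to provide the bounds in Lemma 1. For real data satisfying (i)–(iii) with a known $H$, the same algorithm has polynomial dependence on $\log H$. Its dependence on the size of $P^*$ is thus through $\log\log\|P^*\|$.

## 5 THE COMPLEXITY OF STABILIZABILITY

An instance of PosSLP is a circuit that computes an integer from 1 by additions, subtractions and multiplications. The question is whether that integer is positive. We now show that the use of exact arithmetic in Theorem 2 cannot be avoided unless PosSLP is in P. The proof follows the established idea of simulating multiplication by squaring, as in [10].

**Theorem 3** PosSLP reduces in polynomial time to deciding stabilizability under Assumption 1. One can take $\Xi=I$ and all entries in $\{0,\pm1,2\}$.

**Proof** Consider an acyclic circuit with input $p_0=1$ and the five gates below. Give node $i$ a scalar state $x_i$. The notation $y\to a$ means that an independent noise term $y\,dw$ is added to $dx_a$.

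| Gate value | Drift of $x_i$ | Channels |
|---|---|---|
| $2p_a$ | $-x_i$ | $2x_i\to a$ |
| $p_a/2$ | $-x_i$ | $x_i\to a$ |
| $(p_a+p_b)/2$ | $-x_i$ | $x_i\to a,\ \ x_i\to b$ |
| $2p_ap_b/(p_a+p_b)$ | $-x_i$ | $x_i+u_i\to a,\ \ x_i-u_i\to b$ |
| $\sqrt{p_ap_b}$ | $u_i$ | $x_i\to a,\ \ u_i\to b$ |

Close the loop by making node 0 the arithmetic mean of two copies of the output. Let $c$ be the output value when $p_0=1$.

For any $p>0$, the Itô drift of $\sum_ip_ix_i^2$ is a sum of terms in $(x_i,u_i)$. For $x_i\neq0$, the minimum of the $i$th term has the sign of the gate value minus $p_i$.

If $c\ge1$, take $p$ to be the vector of circuit values. Then $\mathbb E\sum_ip_ix_i^2$ is nondecreasing under every gain. If $c<1$, evaluate the circuit with every gate enlarged by a factor slightly above one. All the minima are then negative, and the minimizing gains stabilize the system. Thus the system is stabilizable exactly when $c<1$.

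Call a real number $\xi$ *available* if both $e^\xi$ and $e^{-\xi}$ are node values. The numbers $0$ and $\ln2$ are available. With at most two new nodes, we can negate an available number, average two of them, or apply $\chi(\xi)=\ln\cosh\xi$. The inequalities $\xi^2/2-\xi^4/12\le\chi(\xi)\le\xi^2/2$ show that
$$\mu(\xi,\xi')=\frac12\Big(\chi\big(\tfrac{\xi+\xi'}2\big)-\chi\big(\tfrac{\xi-\xi'}2\big)\Big)$$
differs from $\xi\xi'/4$ by at most $\max(|\xi|,|\xi'|)^4/24$.

Given a PosSLP instance with value $a_*$, extend it to compute the odd integer $1-2a_*$. Suppose it now has $\ell$ gates. All its values are bounded by $M=2^{2^\ell}$. Arrange it in $\ell$ layers, starting from $\{0,1\}$ and carrying earlier values forward. Each new entry has the form $aa'+bb'$, where the factors are entries of the preceding layer or their negatives.

Apply $\chi$ repeatedly, $j$ times, to $\ln2$. This gives an available number $s_0\in(0,2^{1-2^j}]$. Put $s_{t+1}=s_t^2/8$. We represent an entry $a$ of layer $t$ by an available number $\xi_a$ with $|\xi_a/s_t-a|\le\eta_t$, starting from $\eta_0=0$.

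Represent $aa'+bb'$ by the average of $\mu(\xi_a,\xi_{a'})$ and $\mu(\xi_b,\xi_{b'})$. As long as $\eta_t\le1$, we may take
$$\eta_{t+1}=6M\eta_t+6M^4s_0^2 .$$
Some $j=O(\ell)$ makes $\eta_\ell<1/2$. The last representative $\xi$ is then negative exactly when $a_*>0$. Take $c=e^\xi$ as the output. ∎

**Corollary 1** Under Assumption 1, the following statements hold.

(a) Stabilizability belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$. For a stabilizable instance, some gain solving Problem (SLQ) is computed by an arithmetic circuit with division, of size polynomial in the input length and $k$.

(b) With a solver for which $\tau$ is polynomial, as announced in [13, Theorem 8] (see [14]), Problem (SLQ) is solved in a number of steps polynomial in the input length and $k$. Stabilizability is then equivalent to PosSLP under polynomial-time Turing reductions.

**Proof** For an integer matrix $\Xi\succ0$, $\log\operatorname{cond}(\Xi)$ is polynomial in $N$ and $L$.

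For (a), replace line 2 of Algorithm 2 by guessing an integer vector $\hat v$ within 25 of $v^*$. This takes $O(N\beta)$ bits, and line 5 verifies the answer. Fixing the guess and the outcomes of all comparisons turns the computation into a circuit.

Part (b) follows from Theorems 2 and 3 and [17]. ∎

## 6 NUMERICAL EXAMPLE

In the construction of Section 5, start from the pair $(2,1/2)$. Replace the pair $j$ times by its arithmetic and harmonic means, and use the last harmonic mean as the output. The system has $n=2j+3$ states. The harmonic means are
$$\frac12,\quad\frac45,\quad\frac{40}{41},\quad\frac{3280}{3281},\quad\dots,\quad c=\frac{3^{2^j}-1}{3^{2^j}+1}.$$
Since $c<1$, the proof of Theorem 3 gives a stabilizing gain $\bar K$, and $\|\bar K\|\le1$. Take $Q=I$ and $R=I$.

Let $\bar P\succeq I/2$ be the diagonal matrix of node values. Every gain satisfies $\mathcal L_K\bar P\succeq-2(1-c)I$. Suppose $P\succeq0$ and $\|\mathcal R(P)\|\le1/2$. The minimizing gain $K$ then has $\mathcal L_KP\preceq-I/2$, so it is stabilizing. Comparison with $\bar P$ gives
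$$P\succeq\frac{\bar P}{4(1-c)}\succeq\frac{3^{2^j}+1}{16}\,I. \tag{9}$$
This applies in particular to $P^*$. Since $P_K\succeq P^*$, Cramer's rule shows that every rational stabilizing gain needs $2^{\Omega(n)}$ binary digits.

Now apply the VI scheme of [7] to this system. Its update is $P_{i+1}=P_i+\epsilon_i\mathcal R(P_i)$, with resets to $P_0$ that keep the iterates positive semidefinite.

Let $Z$ be $\int_0^\infty\mathbb E[xx^T]\,dt$ under $\bar K$, from any nonzero initial state, scaled to have trace one. For $P\succeq0$ we have $\operatorname{tr}(Z\mathcal L_{\bar K}P)\le0$, and so $\operatorname{tr}(Z\mathcal R(P))\le2$. By (9), the residual cannot fall to $1/2$ until
$$\|P_0\|+2\sum_i\epsilon_i\ge\frac{3^{2^j}+1}{16}.$$

For $n=15$, $P_0=I$ and $0<\epsilon_i\le1$, this requires more than $10^{29}$ iterations. For the whole family, the bound of Theorem 2 is polynomial in $n$, $k$ and the cost of the solver.

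## 7 CONCLUSION

For integer data, positive semidefinite weights and nonsingular channel covariance, the SLQ problem reduces to polynomially many exact arithmetic operations and contraction computations. Neither an initial stabilizer nor a stability margin is needed. With a polynomial contraction solver, stabilizability in this class has exactly the complexity of PosSLP. The result is a complexity classification: the algorithm uses exact arithmetic and is not intended for floating-point implementation.

We have not settled the case of singular $\Xi$, which includes the general system with one common Brownian motion. There the frozen noise weight need not be comparable to its diagonal, and locating it requires directions as well as scales. Whether polynomially many arithmetic operations still suffice is left open.

## REFERENCES

[1] R. E. Kalman, Contributions to the theory of optimal control, *Bol. Soc. Mat. Mexicana* 5, 1960.

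[2] W. M. Wonham, On a matrix Riccati equation of stochastic control, *SIAM J. Control* 6, 1968.

[3] M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, *IEEE Trans. Automat. Control* 45, 2000.

[4] T. Damm, *Rational Matrix Equations in Stochastic Control*, Springer, 2004.

[5] T.-M. Huang, Y.-C. Kuo, R.-C. Li and W.-W. Lin, Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774.

[6] T. Bian and Z.-P. Jiang, Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design, *Automatica* 71, 2016.

[7] G. Wang and H. Zhang, Model-free value iteration algorithm for continuous-time stochastic linear quadratic optimal control problems, arXiv preprint, 2022.

[8] X. Cao, B.-C. Wang and Y. Cao, Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach, arXiv:2608.05953.

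[9] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, *J. Global Optim.* 10, 1997.

[10] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, arXiv:cs/0512035.

[11] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC*, 2024.

[12] A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.

[13] OpenAI, preprint giving a strongly polynomial algorithm for linear programming, 2026; reference 27 of [14].

[14] *Approximating the values of concurrent stochastic games in polynomial time*, arXiv:2612.28612.

[15] M. Bodirsky, G. Loho and M. Skomra, Reducing stochastic games to semidefinite programming, arXiv:2411.09646.

[16] K. Etessami, A. Stewart and M. Yannakakis, Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations, *Math. Oper. Res.* 45, 2020.

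[17] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM J. Comput.* 38, 2009.

[18] S. Basu and M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, *J. Symbolic Comput.* 45, 2010.

[19] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, *J. Complexity* 3, 1987.

[20] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[21] W. N. Anderson and R. J. Duffin, Series and parallel addition of matrices, *J. Math. Anal. Appl.* 26, 1969.
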